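# The Price of a Nearly Shared Direction: Sharp Width Laws for Separating Subspaces with a Random ReLU Layer

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random quadratic layer of polynomial width makes two $r$-dimensional subspaces linearly separable, and experiments suggest that ReLU layers behave similarly. We ask what happens when the subspaces nearly share a direction, so that one principal angle $\theta$ is small while the others stay bounded below. We find three regimes for the width $D^*$ that a Gaussian ReLU layer requires.

- If $\theta=r^{-\beta}$, then $D^*=r^{\kappa(\beta)+o(1)}$, where $\kappa$ is an explicit staircase with plateaus at $2,\frac52,3,\dots$. An angle as small as $1/r$ does not raise the exponent.
- If $L=\log(1/\theta)$ satisfies $\log r\ll L\ll r^2$, then $\log D^*\sim\sqrt{\frac L2\log\frac{r^2}{L}}$.
- For smaller angles, the width saturates at $e^{\Theta(r)}$.

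A quadratic layer needs only $O(r^2)$ neurons at every angle, so the two activations can differ exponentially. The lower bounds also cover ELU, GELU and softplus, with arbitrary biases.

## 1 Introduction

The early layers of a classifier turn entangled classes into linearly separable ones. Xu, Yaras, Wang and Qu [1] proposed a tractable model of this effect: each class is a low-dimensional subspace, and the layer has random weights. The difficulty of an instance is then described by the dimension $r$ and the principal angles. Small angles are natural, for instance when two classes contain nearly the same mean image. We first review what is known about their cost, and defer further discussion to Section 4.

**Quadratic features on a union of subspaces.** The main theorem of [1] gives a sufficient width of order $r^3\log r/\sin^2\theta_{\min}$ for the quadratic activation. On the basis of experiments, its authors expect similar behavior from ReLU. Those experiments vary the dimensions and the number of classes, but do not isolate the angle.

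**ReLU features on general sets.** Random ReLU networks separate bounded sets at positive distance [2, 3], and certain unions of convex cells [4]. For the unit spheres of two subspaces, the one-layer bound in [3, Theorem 1.3] is $\theta_{\min}^{-\Omega(r)}$. These works give no lower bound in terms of the angle between subspaces.

### 1.1 Our Contributions

We prove matching upper and lower bounds on the logarithm of the width when one principal angle is small. Informally:

> *For a random ReLU layer, a nearly shared direction costs less than any power of $1/\theta$ as $\theta\to0$, yet it can force a width exponential in the intrinsic dimension.*

We obtain the exact exponent in the polynomial regime and the exact leading constant of the logarithm in the intermediate regime. In the saturated regime we obtain the logarithm up to a constant factor. No restriction is placed on the margin or on the size of the output weights.

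### 1.2 Notation and Paper Organization

**Notation.** We write $u_+=\max\{u,0\}$, and $\|\cdot\|_*$ for the nuclear norm. The variable $Z$ is standard Gaussian, with density $\varphi$. Limits are taken as $r\to\infty$, and "whp" means with probability $1-o(1)$. Positive constants $c,C$ may change between occurrences. They may depend on fixed parameters, but not on $r$, $d$ or $\theta$.

**Organization.** Section 2 sets up the problem, Section 3 states the results and sketches the proofs, and Sections 4 and 5 discuss them. Appendices A–D contain the full proofs.

## 2 Preliminaries

### 2.1 Assumptions on Input Data

Let $\mathcal S_1,\mathcal S_2\subset\mathbb R^d$ be $r$-dimensional subspaces with principal angles $0<\theta_1\le\dots\le\theta_r\le\pi/2$. Put $\theta=\theta_1$ and $L=\log(1/\theta)$.

**Assumption 1.** There is a constant $\vartheta>0$ such that $\theta_2\ge\vartheta$.

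**Role of the assumption.** It is used only for the upper bounds. Proposition 3.3 shows that it cannot be dropped there.

### 2.2 Linear Separability via Random ReLU Layers

**Assumption 2.** The layer is $f(z)=((w_n^\top z)_+)_{n\le D}$, where $w_1,w_2,\dots$ are independent $\mathcal N(0,I_d)$ vectors.

**Problem 1.** Let $D^*$ be the least $D$ for which some $v\in\mathbb R^D$ satisfies $v^\top f>0$ on $\mathcal S_1\setminus\{0\}$ and $v^\top f<0$ on $\mathcal S_2\setminus\{0\}$. How does the random variable $D^*$ depend on $\theta$?

**Coordinates.** Put $m=r-1$ and $t=\tan(\theta/2)$, so that $\theta/2\le t\le\min\{\theta,1\}$. Let $e,e'$ be the normalized sum and difference of the first pair of principal vectors. Let the columns of $U_1,U_2\in\mathbb R^{d\times m}$ be the remaining principal vectors. The points of the two subspaces are $\tau(e+te')+U_1a$ and $\tau(e-te')+U_2a$.

Set $b_n=w_n^\top e$, $g_n=w_n^\top e'$, $x_n=U_1^\top w_n$ and $y_n=U_2^\top w_n$. On the two subspaces, $v^\top f$ becomes
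$$F_1(\tau,a)=\sum_n v_n\big(\tau(b_n+tg_n)+x_n^\top a\big)_+,\qquad F_2(\tau,a)=\sum_n v_n\big(\tau(b_n-tg_n)+y_n^\top a\big)_+ .$$
Each of $b_n,g_n,x_n,y_n$ is standard Gaussian. The three objects $b_n$, $g_n$ and $(x_n,y_n)$ are independent, and $\mathbb E\,x_ny_n^\top=\operatorname{diag}(\cos\theta_2,\dots,\cos\theta_r)$.

## 3 Theoretical Results

### 3.1 Main Results: One Small Angle

For $z\ge0$ and $\beta\ge0$, define
$$\Gamma(z)=\frac12+2z+\sum_{i=0}^{\lfloor 2z\rfloor}\Big(z+\frac{1-i}2\Big),\qquad \kappa(\beta)=2+\min\{z\ge0:\Gamma(z)\ge\beta\}.$$
Equivalently,
$$\Gamma(z)=1+3z\ \text{ on }[0,\tfrac12),\qquad \Gamma(z+\tfrac12)=\Gamma(z)+z+2. \tag{1}$$
The function $\kappa$ is continuous and grows like $\sqrt\beta$. Its first pieces are as follows.

| $\beta$ | $[0,1]$ | $[1,\frac52]$ | $[\frac52,3]$ | $[3,5]$ | $[5,\frac{11}2]$ | $[\frac{11}2,8]$ |
|---|---|---|---|---|---|---|
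| $\kappa(\beta)$ | $2$ | $\frac{\beta+5}3$ | $\frac52$ | $\frac{\beta+7}4$ | $3$ | $\frac{2\beta+19}{10}$ |

**Theorem 3.1 (Width at one small angle).** Suppose Assumptions 1 and 2 hold.

**(a)** If $L/\log r\to\beta\in[0,\infty)$, then $\log D^*/\log r\to\kappa(\beta)$ in probability.

**(b)** If $L/\log r\to\infty$ and $L/r^2\to0$, then
$$\frac{\log D^*}{\sqrt{\frac L2\log\frac{r^2}L}}\to1\quad\text{in probability.}$$

**(c)** Whatever $\theta>0$ is, $D^*\le e^{Cr}$ whp. If $L\ge\varepsilon r^2$ for a fixed $\varepsilon>0$, then $D^*\ge e^{c_\varepsilon r}$ whp.

All three lower bounds hold without Assumption 1.

**Network width.** For any pair of subspaces, a ReLU width polynomial in $r$ requires $\theta_{\min}\ge r^{-O(1)}$. Within that range, one small angle is much cheaper than a factor $\theta^{-2}$ would suggest. At $\theta=r^{-5}$ the required width is $r^{3+o(1)}$, whereas the quadratic-activation bound of [1] reads $r^{13+o(1)}$.

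**Quadratic versus ReLU layers.** Almost surely, $r(2r+1)$ random squares $(w_n^\top z)^2$ span all quadratic forms on $\mathcal S_1\oplus\mathcal S_2$. One such form is $z_1+z_2\mapsto\|z_1\|^2-\|z_2\|^2$, which separates the subspaces at every angle. Part (c) therefore gives an exponential gap between the two activations.

**Random versus chosen weights.** Replacing the squared norms by $\ell_1$ norms in bases of the subspaces gives a separator with $4r$ chosen ReLU neurons. The exponential cost thus needs both the kink and the random weights.

### 3.2 Extensions

**Corollary 3.2 (Other activations).** Suppose $\sigma(u)/u$ has distinct finite limits as $u\to\pm\infty$. Then the lower bounds of Theorem 3.1 hold for the activation $\sigma$, even if hidden biases and an output intercept may be chosen after seeing the weights.

This includes leaky ReLU, ELU, GELU and softplus. The next statement shows that saturation is special to a single small angle.

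**Proposition 3.3 (Two small angles).** Under Assumption 2, for every $r\ge2$ and $\delta\in(0,1)$, we have $D^*\ge c_\delta\,\theta_2^{-2/7}$ with probability at least $1-\delta$.

We have not optimized this exponent.

### 3.3 Proof Sketches

On the slice $\tau=1$, neuron $n$ has threshold about $|b_n|$. About $Dh$ neurons have threshold at most $h\le1$. A neuron with threshold $h$ switches in a typical direction at distance $h$ from the nearly shared point. In its own direction it switches already at distance $h/\sqrt r$. This early switch has the wrong sign on one of the two subspaces, so neurons with smaller thresholds must outweigh it.

**Upper bounds.** We group the neurons by threshold. Within each group we use a linear version of the projection-based classifier of [1]. Each group receives the largest weight that the lower groups can cover. The lowest group is covered by the gap $t$ between the subspaces.

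**Lower bounds.** We show that no classifier can make its weights grow faster. Ellipsoid fitting controls roughly the lowest $r^2$ neurons. Random superpositions of neuron directions then carry the bound upward, by a factor of at most $\sqrt r$ in threshold at each step. This produces the recursion (1).

## 4 Related Works

**Separation capacity.** Our problem and the score $\|x_n\|^2-\|y_n\|^2$ come from [1]. Ghosal, Mahankali and Sun [3] order the data by norm and choose output weights recursively, which is a precursor of our multiscale construction. Liu and Yang [4] prove lower bounds linear in the dimension for a family of cones. Becchetti, Russo and Skorupinski [5] show that $O(N/\theta)$ random neurons interpolate $N$ points whose lines are $\theta$-separated. That bound does not extend to entire subspaces.

**Limits of random features.** Known lower bounds [6, 7, 8] concern mean-square approximation. In particular, [6] finds a staircase at integer exponents, indexed by polynomial degree. Our labels are always the sign of a quadratic form, and our half-integer steps count spatial scales.

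**Ellipsoid fitting.** An ellipsoid can be fitted through $m^2/\operatorname{polylog}m$ Gaussian points [9], and through $cm^2$ points [10]. The sharp threshold is $m^2/4$ [11]. We need one event on which every small perturbation of the targets can be fitted. Lemma A.1 proves this directly, at a logarithmic loss, using the familiar division into compressible and spread vectors [12].

## 5 Conclusion

A single principal angle moves the width of a random ReLU layer from $r^{2+o(1)}$ to $e^{\Theta(r)}$, and Theorem 3.1 describes the whole passage. Polynomial scaling in the intrinsic dimension holds uniformly in the angles for quadratic features, but not for ReLU features.

**Future work.** We do not determine the constant in the exponent of part (c), the logarithmic factors in part (a), or the sharp law for several small angles.

## A Supporting Results

Write $\ell=\log D$. Except in Appendix C.4 and the proof of Proposition 3.3, we assume $r\le D\le e^r$. Separability is monotone in $D$, so each bound needs to be checked at only one width.

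Besides the usual concentration inequalities [13], we use three standard facts.

**(F1)** Take at most $D^2$ independent standard Gaussian vectors in $\mathbb R^m$, and let $X_J$ have the columns indexed by $J$. With probability $1-O(1/D)$, for every $J$, all singular values of $X_J$ are within $C\sqrt{|J|\ell}$ of $\sqrt m$. This is the Gaussian singular value bound combined with a union bound.

**(F2)** For $D$ independent uniform points in $[0,1]$, with probability $1-1/\ell$, every interval $[0,u]$ contains at most $\ell Du$ of them [14].

**(F3)** For independent centered $Y_1,\dots,Y_N$ and $p\ge2$, we have $\|\sum Y_n\|_{L^p}\le C\sqrt{pN}\max_n\|Y_n\|_{L^p}$ (Marcinkiewicz–Zygmund).

In the regime of part (b), put $\ell_*=\sqrt{\frac L2\log\frac{r^2}L}$. Since $\log(r/\ell_*)\sim\frac12\log(r^2/L)$, we have
$$\log r\ll\ell_*\ll\min\{r,L\},\qquad \ell_*^2/\log(r/\ell_*)\sim L. \tag{2}$$

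### A.1 Ellipsoid Fitting with Perturbed Targets

**Lemma A.1.** Suppose $\ell\asymp\log m$ and $N\le m^2/\ell^6$. Let $x_1,\dots,x_N\in\mathbb R^m$ be independent standard Gaussian vectors. Whp, for every $\xi\in[-1,1]^N$ there is a matrix $0\preceq P\preceq 2I/m$ with $x_n^\top Px_n=1+\xi_n/\sqrt m$ for all $n$.

*Proof.* We first show that whp
$$\Big\|\sum_n v_nx_nx_n^\top\Big\|_*\ge c\ell\sqrt m\qquad\text{whenever }\|v\|_1=1. \tag{3}$$
Let $k_0=\lfloor cm/\ell\rfloor$. By (F1), $\|x_n\|^2\le2m$ for all $n$, and $\sigma_{\min}(X_J)^2\ge m/2$ whenever $|J|\le k_0$. If the $k_0$ largest entries of $v$ carry mass at least $0.9$, the left side of (3) is at least $0.45m-0.2m$, which suffices.

Otherwise, for some $k>k_0$, a set $J$ of $k$ entries satisfies $|v_n|\ge c/(k\ell)$. Split $x_n=(x_n',x_n'')$ into two halves. Condition on the $x_n''$, on the event that they satisfy (F1) in their own dimension.

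The matrix $\sum_{n\in J}x_n''x_n''^\top$ has trace at least $km/4$ and norm at most $Ck\ell$. It therefore has at least $\rho=\lfloor cm/\ell\rfloor$ eigenvalues above $k/8$. Hence $\Sigma=\sum_n v_n^2x_n''x_n''^\top$ has $\rho$ eigenvalues above $c/(N\ell^2)$.

For fixed $v$, the off-diagonal block $\sum_n v_nx_n'x_n''^\top$ has independent $\mathcal N(0,\Sigma)$ rows. Its nuclear norm is thus at least $c\|\Xi\|_*/(\ell\sqrt N)$, where $\Xi$ is a standard Gaussian $\lceil m/2\rceil\times\rho$ matrix.

The function $\|\Xi\|_*$ is $\sqrt\rho$-Lipschitz and has mean at least $\rho(\sqrt{m/2}-\sqrt\rho)$. It exceeds $\rho\sqrt m/4$ except with probability $e^{-cm^2/\ell}$. Passing to a block does not increase the nuclear norm, so the left side of (3) is at least $cm^{3/2}/(\ell^2\sqrt N)\ge c\ell\sqrt m$.

The vectors $v$ in this second case have a $(1/m)$-net in $\ell_1$ of size $e^{O(m^2/\ell^5)}$. The left side of (3) is $2m$-Lipschitz in that norm. A union bound proves (3).

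Now map the symmetric matrices with $\|A\|\le1$ to $(x_n^\top Ax_n)_n$. The support function of the image is the left side of (3), so the image contains the cube of radius $c\ell\sqrt m$. By (F1), this cube contains the vector $(m-\|x_n\|^2+\xi_n\sqrt m)_n$. Take a preimage $A$ and set $P=(I+A)/m$. ∎

### A.2 Correcting Linear Constraints

**Lemma A.2.** Let $X_1,\dots,X_N\in\mathbb R^{2r}$ be iid, with $N/r\to\infty$. Suppose that $\mathbb P(|X_1^\top u|\ge c)\ge c$ for every unit vector $u$. Whp, every $y\in\mathbb R^{2r}$ can be written as $\sum_n\delta_nX_n$ with $\|\delta\|_\infty\le C\|y\|/N$.

*Proof.* Slabs have VC dimension $O(r)$. By the uniform law of large numbers, whp $\sum_n|X_n^\top u|\ge c^2N/2$ for all unit $u$. The left side is the support function of $\{\sum\delta_nX_n:\|\delta\|_\infty\le1\}$, so this set contains the ball of radius $c^2N/2$. ∎

## B Proof of Theorem 3.1: Lower Bounds

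### B.1 A Necessary Condition for Separability

Assume $\ell\le cr$ for a small $c$. By (F1), (F2) and Gaussian tail bounds, whp
$$\big|x_n^\top x_k-m\mathbf 1_{n=k}\big|\le C\sqrt{m\ell}\le\frac m2,\qquad |b_n|,|g_n|\le\ell,\qquad \#\{n:|b_n|\le h\}\le\ell Dh \tag{4}$$
for all $n,k$ and all $h>0$. The first bound also holds for the $y_n$. We work on this event.

Suppose $v\ne0$ satisfies $F_1\ge0\ge F_2$. Define
$$G_1(a)=\sum_n v_n(|x_n^\top a|-|b_n|)_+,\qquad G_2(a)=\sum_n v_n(|y_n^\top a|-|b_n|)_+,$$
$$V(h)=\sum_{|b_n|\le h}|v_n|,\qquad B=4t\ell\|v\|_1 .$$
Since $(b+u)_++(b-u)_+-2b_+=(|u|-|b|)_+$, we have
$$G_1(a)\ge F_1(1,a)+F_1(1,-a)-2F_2(1,0)-B.$$
The same argument applies to $-G_2$. Therefore
$$G_1\ge-B,\qquad -G_2\ge-B. \tag{5}$$
The exchange $(v,x)\leftrightarrow(-v,y)$ swaps these inequalities. Every estimate for negative coefficients thus has a counterpart for positive ones.

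### B.2 Parts (b) and (c)

Put $\lambda=c\sqrt{m/\ell}$, which is at least $2$ when $\ell/r$ is small. Suppose $v_n<0$ and $|b_n|\le h$, and take $a=2hx_n/\|x_n\|^2$. Then $x_n^\top a=2h$, while $|x_k^\top a|\le h/\lambda$ for $k\ne n$. By (5), $h|v_n|\le B+hV(h/\lambda)$.

Summing over coefficients of both signs and using (4) gives
$$V(h)\le\ell D\big(B+hV(h/\lambda)\big).$$
For $h_i=\lambda^i/(2\ell D)$, we have $V(h_0)=0$ and $V(h_i)\le\ell DB+\frac12\lambda^iV(h_{i-1})$. By induction, $V(h_i)\le\ell DB\lambda^{i(i+1)/2}$.

At $i=\lceil\log(2\ell^2D)/\log\lambda\rceil$ we have $h_i\ge\ell$, so $V(h_i)=\|v\|_1$. Dividing by $\|v\|_1$ and taking logarithms yields
$$L\le(1+o(1))\frac{\ell^2}{2\log\lambda}+C\ell .$$
In regime (b), this fails for $\ell\sim(1-\varepsilon)\ell_*$, by (2). If $L\ge\varepsilon r^2$, it fails for $\ell\sim c_\varepsilon r$ with $c_\varepsilon$ small. Both lower bounds follow.

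### B.3 Part (a)

Now $\ell\asymp\log r$ and $t=r^{-\beta+o(1)}$. Write $X\lessapprox Y$ for $X\le\ell^CY$. The next three lemmas hold whp, simultaneously for all $v$ satisfying (5). We use the functions
$$f_n(s)=\mathbb E(s|Z|-|b_n|)_+,\qquad f_n'(s)=2\varphi(b_n/s)\in(0,1).$$

**Lemma B.1 (Lowest scale).** For $s=m^2/(\ell^8D)$, we have $sV(s)\le C\sqrt m\,B$. If $D\le m^2/\ell^6$, this holds for every $s>0$.

*Proof.* The set $\mathcal L=\{n:|b_n|\le\ell s\}$ is independent of the $x_n,y_n$, and has at most $m^2/\ell^6$ elements. In the second case, take $\mathcal L=\{1,\dots,D\}$ instead.

Apply Lemma A.1 on $\mathcal L$ to the $x_n$ with $\xi_n=-\operatorname{sign}v_n$, and to the $y_n$ with $\xi_n=\operatorname{sign}v_n$. Call the resulting matrices $P$ and $Q$. Draw $a\sim\mathcal N(0,s^2P)$ and $a'\sim\mathcal N(0,s^2Q)$.

All the variables $x_n^\top a$ and $y_n^\top a'$ have variance at most $4s^2$. The neurons outside $\mathcal L$, if there are any, contribute at most $Cse^{-\ell^2/8}\|v\|_1\le B$ to $\mathbb EG_1(a)-\mathbb EG_2(a')$. By (5),
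$$3B\ge\sum_{n\in\mathcal L}|v_n|\Big[f_n\big(s\sqrt{1+m^{-1/2}}\big)-f_n\big(s\sqrt{1-m^{-1/2}}\big)\Big]\ge\frac{c\,sV(s)}{\sqrt m}.\qquad∎$$

**Lemma B.2 (The weights are spread out).** For every $h>0$,
$$\Big(\sum_{|b_n|\le h}v_n^2\Big)^{1/2}\lessapprox\frac{B/h+V(h)}{\sqrt m}.$$

*Proof.* Let $J$ consist of $j\le m/\ell^4$ indices with $v_n<0$ and $|b_n|\le h$. By (4) and Hoeffding's inequality, there are signs $\epsilon_n$ such that
$$\Big|\sum_{n\in J\setminus\{k\}}\epsilon_nx_k^\top x_n\Big|\le C\ell\sqrt{jm}\quad\text{for all }k\le D.$$
Take $a=h\sum_{n\in J}\epsilon_nx_n/(C\ell\sqrt{jm})$. Outside $J$ we have $|x_k^\top a|\le h$. On $J$ we have $|x_k^\top a|-h\ge ch\sqrt{m/j}/\ell$. Thus (5) gives
$$\sum_{n\in J}|v_n|\lessapprox\sqrt{j/m}\,\big(B/h+V(h)\big).$$
Among the negative coefficients with $|b_n|\le h$, the $j$th largest magnitude is therefore $\lessapprox(B/h+V(h))/\sqrt{jm}$. For $j>m/\ell^4$, the same estimate follows from the trivial bound $V(h)/j$. Square, sum over $j$, and repeat for the positive coefficients. ∎

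**Lemma B.3 (Passing to a higher scale).** Fix a deterministic $h\le r^C$ and an integer $1\le j\le m$. Put $H=h\sqrt{m/j}/(4\ell^2)$ and $M=\max\{\ell DH,m^2\}$. Then
$$HV(H)\lessapprox\frac Mj\Big(B+\frac{hV(h)}{\sqrt m}\Big).$$

*Proof.* Put $s=h/\ell^2$ and
$$\mathcal L=\{k:|b_k|\le h\},\qquad \mathcal U=\{n:h<|b_n|\le H\},\qquad \mathcal A=\{n\in\mathcal U:v_n<0\}.$$
By (4), $|\mathcal U|\le M$. Define a random vector $\zeta$ that equals each of $x_n$ and $-x_n$, for $n\in\mathcal A$, with probability $1/(2M)$. With the remaining probability, $\zeta$ is a fresh standard Gaussian vector. We test (5) at
$$a=\frac s{\sqrt m}\Big(\gamma+\frac{\zeta_1+\dots+\zeta_j}{\sqrt j}\Big),$$
where $\gamma\sim\mathcal N(0,I_m)$ and the copies $\zeta_i$ of $\zeta$ are independent.

*Neurons in $\mathcal A$.* An index $n\in\mathcal A$ is drawn at least once with probability at least $j/(2M)$. Its first occurrence contributes a term of magnitude at least $2H$ to $x_n^\top a$, with an independent random sign. For at least one choice of that sign, $|x_n^\top a|\ge2H$. Hence
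$$\mathbb E(|x_n^\top a|-|b_n|)_+\ge jH/(4M).$$

*Neurons outside $\mathcal L\cup\mathcal A$.* Given the indices drawn, $x_n^\top a$ is sub-Gaussian with variance proxy $Cs^2\ell$, by (4). Since $|b_n|>s\ell^2$, these neurons contribute at most $se^{-c\ell^3}\|v\|_1\le B$ in total.

*Neurons in $\mathcal L$.* Put $\nu_k=\|x_k\|^2/m$ and
$$R_{kn}(\omega)=\frac j{\omega^2}\Big[\cos\frac{\omega\,x_k^\top x_n}{\sqrt{jm}}-e^{-\omega^2\nu_k/(2j)}\Big].$$
The characteristic function of $x_k^\top a/s$ is
$$e^{-\omega^2\nu_k/2}\Big(e^{-\omega^2\nu_k/(2j)}+\frac{\omega^2}{jM}\sum_{n\in\mathcal A}R_{kn}\Big)^j .$$
Since $|p^j-q^j|\le j|p-q|$ on $[-1,1]$, it differs from $e^{-\omega^2\nu_k}$ by at most $\omega^2e^{-\omega^2/4}|M^{-1}\sum_{\mathcal A}R_{kn}|$. We insert this in the identity
$$(|u|-|p|)_+=\frac2\pi\int_0^\infty\frac{\cos(\omega p)(1-\cos\omega u)}{\omega^2}\,d\omega .$$
It follows that the contribution of $\mathcal L$ to $\mathbb EG_1(a)$ differs from $\sum_{\mathcal L}v_kf_k(s\sqrt{2\nu_k})$ by at most
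$$s\int_0^\infty e^{-\omega^2/4}\sum_{k\in\mathcal L}|v_k|\,\Big|\frac1M\sum_{n\in\mathcal A}R_{kn}\Big|\,d\omega. \tag{6}$$

For suitable $\tilde v_k=\pm v_k$, Cauchy–Schwarz bounds the sum over $k$ by
$$\Big(\frac1M\sum_{n\in\mathcal U}\Big(\sum_{k\in\mathcal L}\tilde v_kR_{kn}\Big)^2\Big)^{1/2}\le\sqrt{\Delta_1}\,\|v_{\mathcal L}\|_2+\sqrt{\Delta_2}\,V(h).$$
Here $\Delta_1(\omega)$ and $\Delta_2(\omega)$ are the maxima of $|M^{-1}\sum_{n\in\mathcal U}R_{kn}R_{k'n}|$ over $k=k'$ and over $k\ne k'$ in $\mathcal L$, respectively. Neither depends on $v$. Since $|R_{kn}|\le(x_k^\top x_n)^2/m+\nu_k$, (4) gives $\Delta_1\le C\ell^2$.

To bound $\Delta_2$, condition on all the $b_n$ and on $(x_k)_{k\in\mathcal L}$, subject to the parts of (4) that involve only these variables. The vectors $(R_{kn})_k$ are then independent over $n\in\mathcal U$.

Each $R_{kn}$ is a centered even function of the Gaussian $x_k^\top x_n$, so its Hermite expansion begins at degree two. For $k\ne k'$, the two Gaussians have correlation $O(\sqrt{\ell/m})$. Therefore $|\mathbb ER_{kn}R_{k'n}|\le C\ell/m$.

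We also have $\|R_{kn}R_{k'n}\|_{L^p}\le Cp^2$. Apply (F3) with $p=\ell$ to each of the at most $D^2$ pairs. This gives, uniformly in $\omega$,
$$\mathbb E\Delta_2\le C\ell/m+C\ell^{5/2}/\sqrt M\lessapprox1/m .$$
By Markov's inequality, whp $\int e^{-\omega^2/4}\sqrt{\Delta_2}\,d\omega\lessapprox m^{-1/2}$. Together with Lemma B.2, this shows that (6) is $\lessapprox(B+hV(h))/\sqrt m$. Replacing each $\nu_k$ by $1$ costs at most $Cs\sqrt{\ell/m}\,V(h)$.

*Combining the three groups.* Put $T=\sum_{\mathcal L}v_kf_k(\sqrt2s)$. The inequality $\mathbb EG_1(a)\ge-B$ gives
$$\frac{jH}{4M}\sum_{n\in\mathcal A}|v_n|\le T+\ell^C\Big(B+\frac{hV(h)}{\sqrt m}\Big).$$
The counterpart for the positive coefficients in $\mathcal U$ has $-T$ in place of $T$. Adding the two proves the claimed bound for $H\sum_{\mathcal U}|v_n|$. The term $HV(h)$ obeys it too, because $H\le Mh/(j\sqrt m)$. ∎

**Completing the proof.** If $D=\lceil r^{2-\varepsilon}\rceil$ with $0<\varepsilon<1$, let $s\to\infty$ in Lemma B.1. This forces $v=0$, which settles the case $\kappa(\beta)=2$.

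Otherwise fix $0<z'<z<\kappa(\beta)-2$, so that $\Gamma(z)<\beta$, and take $D=\lceil r^{2+z'}\rceil$. Write $z=z_0+k/2$ with $z_0\in[0,\frac12)$ and $k$ an integer.

Start from the scale in Lemma B.1 and apply Lemma B.3 with $j=\lceil m^{1-2z_0}\rceil$. For $u=z_0$, this gives a deterministic scale $H$ with
$$DH=r^{2+u+o(1)},\qquad HV(H)\le r^{\Gamma(u)+o(1)}B. \tag{7}$$
A further application with $j=1$ raises $u$ by $\frac12$ and multiplies the bound by $M/\sqrt m=r^{2+u+o(1)}$. By (1), it preserves (7).

After $k$ such steps, (7) holds at $u=z$. Then $H\ge\ell$, so $V(H)=\|v\|_1$. We obtain $1\le r^{\Gamma(z)-\beta+o(1)}$, a contradiction. ∎

## C Proof of Theorem 3.1: Upper Bounds

### C.1 A Sufficient Condition for Separability

Let $\epsilon_n=\operatorname{sign}b_n$. Multiply $(b_n,g_n,x_n,y_n)$ by $\epsilon_n$ and keep the same letters for the entries. The resulting vector $\bar w_n\in\mathbb R^{2r}$ is independent of $\epsilon_n$. Its law is unchanged except that $b_n$ is now positive. We will impose, for some $K>0$,
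$$\sum_{n:\,\epsilon_n=1}v_n\bar w_n=\sum_{n:\,\epsilon_n=-1}v_n\bar w_n=(0,K,0,0). \tag{8}$$
Put $p_n=b_n+tg_n$. Under (8), the identity $u_+=(-u)_++u$ shows that the original function $F_1$ satisfies
$$F_1(1,-a)=F_1(-1,a)=\Phi(a):=Kt+\sum_nv_n(x_n^\top a-p_n)_+ .$$
By homogeneity, $F_1$ is positive away from the origin provided that
$$\Phi>0\ \text{ on }\mathbb R^m\qquad\text{and}\qquad\liminf_{\|a\|\to\infty}\Phi(a)/\|a\|>0. \tag{9}$$
The reflection $(v,g,x,y)\mapsto(-v,-g,y,x)$ turns $F_1$ into $-F_2$. It preserves (8), the law of the neurons, and the families of weights considered below. It therefore suffices to prove (8) and (9).

### C.2 One Block of Neurons

For a level $h$ with $\max\{t,1/D\}\le h\le1$, define the block
$$I_h=\{n:\ h\le b_n<2h,\ |g_n|\le\tfrac14\}.$$
A neuron lies in $I_h$ with probability of order $h$, and then $p_n\in[h/2,3h]$.

Let $q_n$ be $(\|x_n\|^2-\|y_n\|^2)/(\ell^2\sqrt m)$, clipped to $[-1,1]$. On $I_h$, set $\xi_n^0=q_n$ if $h<1$, and $\xi_n^0=q_n+g_n$ if $h=1$.

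Put $K_0=\frac D2\mathbb E[g_n^2\mathbf 1_{n\in I_1}]\asymp D$. Define $e_1(s)=2K_0t\,\mathbb P(sZ>\frac34)$, and $e_h=0$ for $h<1$. Then $e_1(s)\le K_0t$ for all $s$, and $e_1(s)\le K_0t/2$ for $s\le1$.

**Lemma C.1.** With probability $1-O(1/D)$, the following holds for all $\xi$ with $|\xi_n-\xi_n^0|\le\delta:=\ell^{-3}m^{-1/2}$ and all $a$. Write $s=\|a\|$ and $A_h(a)=\sum_{n\in I_h}\xi_n(x_n^\top a-p_n)_+$.

1. If $s\le h/(C_0\sqrt m)$, then $A_h(a)=0$.
2. If $s\le h/\ell$, then $|A_h(a)|\le Cms^2/h$.
3. If $s\ge h/(C_0\sqrt m)$, then
$$A_h(a)+e_h(s)\ge s\Big[\frac{cDh\,\varphi(3h/s)}{\ell^2\sqrt m}-C\ell^3m^{3/2}\Big].$$

*Proof.* Work on the event (F1). Claim 1 follows from $\|x_n\|\le C\sqrt m$.

For claim 2, let $J$ be the set of active neurons in $I_h$, and put $S=\sum_J(x_n^\top a)^2$. Then $|J|\le4S/h^2$, so
$$S\le Cs^2(m+|J|\ell)\le Cms^2+S/2 .$$
Since $|A_h(a)|\le4S/h$, the claim follows.

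For claim 3, the features are nonnegative, so we may take $\xi_n=\xi_n^0-\delta$. Write $a=su$ and define
$$Y_n=\mathbf 1_{n\in I_h}\,\xi_n\,(x_n^\top u-p_n/s)_+,\qquad \mu=\mathbb E[\mathbf 1_{n\in I_h}\varphi(p_n/s)]\ge ch\,\varphi(3h/s).$$
Gaussian regression gives
$$\mathbb E\big[\|x_n\|^2-\|y_n\|^2\,\big|\,x_n^\top u=Z\big]=(Z^2-1)\sum_iu_i^2\sin^2\theta_{i+1},$$
and the last sum is at least $\sin^2\vartheta$. For $z\ge0$ and $k\ge1$, we also have
$$\mathbb E[(Z^2-1)(Z-z)_+]=\varphi(z),\qquad \mathbb E(Z-z)_+^k\le Ck!\,\varphi(z).$$
Clipping changes $q_n$ by at most $e^{-c\ell^2}$ in $L^2$.

When $h=1$, average the extra term $g_n(sZ-b_n-tg_n)_+$ over the sign of $g_n$. The result is at least $-tg_n^2\mathbf 1_{sZ>3/4}$. Altogether,
$$D\,\mathbb EY_n\ge\frac{cD\mu}{\ell^2\sqrt m}-1-\frac{e_h(s)}s,\qquad \mathbb E|Y_n|^k\le C^kk!\,\mu .$$

By Bernstein's inequality,
$$\sum_nY_n\ge D\,\mathbb EY_n-C\big(\sqrt{D\mu m\ell}+m\ell\big)$$
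except with probability $e^{-C'm\ell}$, where $C'$ can be made as large as we wish.

Take a union bound over a $D^{-3}$-net of the pairs $(u,1/s)\in S^{m-1}\times[0,C_0\sqrt m/h]$. The net has size $e^{O(m\ell)}$. The quantities $\sum Y_n$, $D\mathbb EY_n$ and $D\mu$ are $CD\sqrt m$-Lipschitz in $(u,1/s)$, so the bound extends to all pairs.

Finally, by the arithmetic–geometric mean inequality, $C\sqrt{D\mu m\ell}$ is at most half of $cD\mu/(\ell^2\sqrt m)$ plus $C\ell^3m^{3/2}$. ∎

### C.3 Parts (a) and (b)

We will choose $O(\ell)$ levels with disjoint blocks, including the level $h=1$, and weights $\alpha_h>0$ that are nondecreasing in $h$. Set $v_n=\alpha_h\xi_n^0$ on $I_h$, and $v_n=0$ elsewhere. Put $K=\alpha_1K_0$.

By symmetry, each sum in (8) has mean $(0,K,0,0)$. By Chebyshev's inequality, it is whp within $\alpha_1\ell\sqrt{Dr}$ of that mean.

For each sign $\epsilon$, Lemma A.2 applies to $X_n=\bar w_n\mathbf 1_{n\in I_1,\,\epsilon_n=\epsilon}$. Indeed, the indicator equals one with constant probability, and $|\bar w_n^\top u|$ is the modulus of a Gaussian with variance at least $1-\cos\vartheta$.

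We can therefore enforce (8) by changing each weight in $I_1$ by at most $C\alpha_1\ell\sqrt{r/D}$. This is at most $\alpha_1\delta$ when $D\ge C\ell^8r^2$, which will hold below. Lemma C.1 then applies to every block. Writing $\tilde A_h(a)=A_h(a)+e_h(s)$, we obtain
$$\Phi(a)\ge\tfrac12Kt\,\mathbf 1_{s\le1}+\sum_h\alpha_h\tilde A_h(a). \tag{10}$$

**Part (a).** Fix $\eta\in(0,\frac14)$ and define
$$\psi(z)=z_++\min\{\tfrac12,z_+/\eta\},\qquad \Psi(z)=\sum_{i\ge0}\psi(z-i/2).$$
The function $\Psi$ is nondecreasing and locally Lipschitz, and $\Psi(z)-\Psi(z-\frac12)=\psi(z)$.

Put $\bar z=0$ if $\beta\le\frac12$, and $\bar z=\kappa(\beta)-2+\eta$ otherwise. Comparing term by term with the definition of $\Gamma$ gives
$$\tfrac12+2\bar z+\Psi(\bar z)\ge\beta. \tag{11}$$

Take $D=\lceil r^{2+\bar z+\eta}\rceil$. Use all dyadic levels in $[r^{-\bar z},1]$, and call the smallest $h_0$. We have $t\le h_0$, because either $h_0=1$ or $\bar z\le\beta/3+\eta<\beta$. Give the level $h=h_0r^z$ the weight $\alpha_h=r^{\Psi(z)}$.

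For a given $s$, let $h=h_0r^z$ be the largest level not exceeding $s$, or $h=h_0$ if there is none. We bound the blocks in (10) as follows.

* A level $h'\le2\ell h$ has $\alpha_{h'}\le\alpha_hr^{o(1)}$. By claims 1 and 3, it contributes at least $-\alpha_hs\,r^{3/2+o(1)}$.
* If a level $h'=hr^y>2\ell h$ exists, then $s<2h$. Its block vanishes unless $y\le\frac12+o(1)$, in which case
$$\Psi(z+y)-\Psi(z)\le\psi(z+y)+o(1)\le z+y+\tfrac12+o(1).$$
By claim 2, it contributes at least $-C\alpha_{h'}s\,r^{1-y}\ge-\alpha_hs\,r^{3/2+z+o(1)}$.

If $s\ge h_0$, claim 3 shows that the level $h$ contributes at least $\alpha_hs\,r^{3/2+z+\eta-o(1)}$. This dominates all $O(\log r)$ negative terms.

If $s<h_0$, the negative terms total at most $r^{3/2-\bar z+o(1)}$. On the other hand, (11) gives
$$Kt=r^{\Psi(\bar z)+2+\bar z+\eta-\beta+o(1)}\ge r^{3/2-\bar z+\eta-o(1)} .$$
Hence (9) holds. Since $\eta$ is arbitrary, part (a) follows.

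**Part (b).** Take $\ell\sim(1+\varepsilon)\ell_*$. By (2), $r=D^{o(1)}$ and $t\le1/D$. Fix $\eta>0$ with $(1-2\eta)(1+\varepsilon)>1$, and put
$$\lambda=3C_0\sqrt{m/(\eta\ell)},\qquad k=\lfloor(1-2\eta)\ell/\log\lambda\rfloor .$$
Both tend to infinity.

For $0\le i\le k$, use the level $h_i=\lambda^{i-k}$ with weight $\alpha_{h_i}=\lambda^{i(i-1)/2}$. Then $Dh_i\ge D^{2\eta}\lambda^i$. Set $s_i=3h_i/\sqrt{\eta\ell}=\lambda h_i/(C_0\sqrt m)$, and $s_{k+1}=\infty$.

Suppose $s_i\le s<s_{i+1}$. Then $\varphi(3h_i/s)\ge cD^{-\eta}$, so block $i$ contributes at least $\alpha_{h_i}s\,\lambda^iD^{\eta-o(1)}$. Blocks above $i+1$ vanish. Every other block has weight at most $\alpha_{h_i}\lambda^i$, so it contributes at least $-\alpha_{h_i}s\,\lambda^iD^{o(1)}$. Thus block $i$ dominates.

If $s<s_0$, only block $0$ can be nonzero, and it contributes at least $-D^{o(1)}$. By (2),
$$\log\alpha_{h_k}\sim(1-2\eta)^2(1+\varepsilon)^2L,$$
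so $Kt\ge cD$. Hence (9) holds, and part (b) follows. ∎

### C.4 Part (c)

Let $\zeta,\zeta'$ be uniform on the ball of radius $\sqrt m$ in $\mathbb R^m$. Let $b$ be uniform on $[1,2]$ and $g$ uniform on $[-\frac14,\frac14]$, with all four independent. Let $Q_+$ and $Q_-$ be the laws of $(b,g,10\zeta,\zeta')$ and $(b,g,\zeta,10\zeta')$.

Both laws have bounded densities. By Assumption 1, the density of $\bar w_n$ is at least $e^{-Cm}$ on their supports.

Put $N=\lceil e^{C_1m}\rceil$ for a large constant $C_1$. By rejection sampling, $e^{Cr}$ neurons whp supply $N$ independent samples from each of $Q_+$ and $Q_-$, for each value of $\epsilon_n$. Give these samples the weights $+1$ and $-1$, respectively, and give all other neurons weight zero.

Each sum in (8) has mean zero, and whp has norm at most $m\sqrt N$. The laws $Q_\pm$ are log-concave with covariance at least $cI$, so their one-dimensional marginals have bounded densities. Lemma A.2 therefore enforces (8) with $K=1$, while changing each weight by at most $\frac12$.

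All the thresholds $p_n$ in use lie in $[\frac34,\frac94]$. If $s=\|a\|\le3/(4\sqrt m)$, every negatively weighted neuron is inactive, so $\Phi(a)\ge t>0$. Otherwise, write $a=su$ and $Y_n=(\zeta_n^\top u-\frac1{4s})_+$. Then
$$\frac{\Phi(a)}s\ge5\sum_{v_n>0}Y_n-\frac32\sum_{v_n<0}Y_n .$$
Here $\frac1{4s}<\sqrt m/3$. Considering the ball of radius $\sqrt m/4$ about $\frac34\sqrt m\,u$ gives $\mu:=\mathbb EY_n\ge4^{-m}\sqrt m/6$.

Apply Hoeffding's inequality on an $e^{-Cm}$-net of the pairs $(u,1/s)$. For $C_1$ large, both empirical means are whp within $\mu/2$ of $\mu$, uniformly in $a$. Hence $\Phi(a)/s\ge2N\mu(\frac52-\frac94)$, and (9) holds for every $t>0$. ∎

## D Proofs of the Extensions

**Proof of Corollary 3.2.** Let $p\ne q$ be the two limits, and put $\sigma_\infty(u)=(p-q)u_++qu$. A separator has $v\ne0$. Scale the input by $\lambda$, divide the output by $\lambda$, and let $\lambda\to\infty$. The biases and the intercept disappear. Thus $\sum_nv_n\sigma_\infty(w_n^\top z)$ is nonnegative on $\mathcal S_1$ and nonpositive on $\mathcal S_2$.

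The function $\sigma_\infty$ is Lipschitz, and
$$\sigma_\infty(b+u)+\sigma_\infty(b-u)-2\sigma_\infty(b)=(p-q)(|u|-|b|)_+ .$$
So (5) holds for $v$ or for $-v$, with $B$ multiplied by a constant. Appendix B uses no other property of the separator. ∎

**Proof of Proposition 3.3.** Restrict to the first two pairs of principal vectors. As in Section 2.2, the classifier on the two planes is $\sum_nv_n(p_n^\top a\pm q_n^\top Ta)_+$ for $a\in\mathbb R^2$. Here $p_n,q_n\in\mathbb R^2$ are independent standard Gaussian vectors, and $T=\operatorname{diag}(\tan\frac{\theta_1}2,\tan\frac{\theta_2}2)$.

These two values have opposite signs. Hence $F_0(a)=\sum_nv_n(p_n^\top a)_+$ satisfies
$$|F_0(a)|\le\theta_2\|a\|\,\|v\|_\infty\sum_k\|q_k\| .$$
We may assume $D\ge2$. Let $\Delta$ be the least angle between the lines $\mathbb Rp_k$. Choose $n$ with $|v_n|=\|v\|_\infty$ and a unit vector $u\perp p_n$. Set $u_\pm=u\pm\frac\Delta2p_n/\|p_n\|$.

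Every other neuron is linear on the segment $[u_-,u_+]$, so
$$|F_0(u_+)+F_0(u_-)-2F_0(u)|=\|v\|_\infty\|p_n\|\Delta/2 .$$
Therefore $\Delta\min_k\|p_k\|\le C\theta_2\sum_k\|q_k\|$. With probability at least $1-\delta$, union bounds and Markov's inequality give
$$\Delta\ge c_\delta D^{-2},\qquad \min_k\|p_k\|\ge c_\delta D^{-1/2},\qquad \sum_k\|q_k\|\le C_\delta D .$$
On this event, separation requires $D^{7/2}\ge c_\delta/\theta_2$. ∎
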